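# Score Geometry Without Density Lower Bounds: A Doubling Criterion and the Sharp Hermite Spectral Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herter proved that, at a fixed finite-order zero of a density on a manifold, the Jacobian of the Gaussian denoiser tends to a tilted-Gaussian covariance whose range is the tangent space. We make this picture uniform in the query and determine exactly when it holds. For any law with full support on a closed $C^2$ manifold, the Jacobian stays uniformly bounded on the manifold as the noise $\sigma$ vanishes if and only if the law is doubling. Boundedness alone then forces a uniform tangent-normal eigengap, and tangent recovery at the optimal rate $O(\sigma)$, on every tube narrower than the reach. For smooth densities the criterion says precisely that no zero is infinitely flat, and one flat zero can place the normal direction in the leading eigenspace. For zeros of order at most $m$, on a zero set of any shape, we prove a tilted-Gaussian expansion on the whole tube that contains the fixed-point theorem and its $O(\sigma^2)$ rate. We also find the optimal asymptotic window for the tangent eigenvalues. It is independent of dimension, and its endpoints are one quarter of the smallest and largest squared distances between zeros of the Hermite polynomial $\mathrm{He}_{m/2+2}$. As an application, spectrally calibrated descent has an $O(\sigma^2)$ stationarity residual from any starting point on the manifold.

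## 1 Introduction

Suppose data lie on a $k$-dimensional manifold $\mathcal M\subset\mathbb R^d$ and are observed through Gaussian noise of size $\sigma$. If the density is smooth and positive, the Jacobian $H_\sigma$ of the optimal denoiser approximates the tangent projector. Herter [8, Theorem 4.2] found what replaces this statement at a point $p$ where the density vanishes to order $m$ with leading form $q_m$:

$$
H_\sigma(p)=U_pC_{q_m}U_p^\top+O(\sigma^2),\qquad C_{q_m}=\frac{\mathbb E[ZZ^\top q_m(Z)]}{\mathbb E[q_m(Z)]}\succ0,\qquad \operatorname{tr}C_{q_m}=k+m. \tag{1}
$$

Here $U_p$ is an orthonormal tangent frame and $Z\sim\mathcal N(0,I_k)$. The top $k$ eigenvectors therefore still recover the tangent space.

Equation (1) concerns one query, and its extensions in [8] reach only distance $O(\sigma)$ from that query. Uniform control on a macroscopic region is left open there, as is an eigengap beyond polynomial jets. Pointwise limits do not supply such control: we will see that eigenvalues near a zero can exceed the entire trace $k+m$.

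We strengthen (1) in three ways.

1. **The exact class of laws.** A uniform upper bound on $H_\sigma$ is equivalent to the doubling property, and it implies a uniform eigengap and tangent recovery (Theorem 4.2). The law need not have a density.
2. **The expansion at every query.** For densities of finite type, a tilted-Gaussian formula holds uniformly on a tube of fixed width (Theorem 5.2). Equation (1) is the case $y=p$.
3. **The optimal constants.** The qualitative statement $C_{q_m}\succ0$ becomes an explicit two-sided bound, valid at all queries and attained in every dimension $k\ge2$ (Theorem 5.3).

Section 6 uses the first result to remove the visited-set condition from the optimization guarantee of [8]. Proofs are in the appendices.

> **What an upper bound implies.** Under full support, if the largest eigenvalue of the denoiser Jacobian stays bounded over the manifold, then the $k$th eigenvalue stays away from zero and the leading eigenspace converges to the tangent space.

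## 2 Related work

**Positive densities.** Kharitenko et al. [10] approximate the nearest-point projection and its derivative on a tube, with error $O(\sigma|\log\sigma|^3)$. As shown in [8], their argument needs a positive density. Chen, Li and Yao [2] obtain tube-wide expansions of the log-Hessian under uniform sampling. Brosse and Dalalyan [1] treat boundaries and corners, with a density bounded below on the stratum under study.

**Vanishing densities and singular laws.** The closest work is [8]. From it we take the tilted Gaussian, the rescaling in a normal graph chart, and the calibrated algorithm. Zhao and Ni [15] study the score near one point that has a homogeneous tangent measure, including a trace identity for its degree. For general low-dimensional supports, Mu et al. [12] bound moments and tails of the scaled log-Hessian. Our criterion concerns its supremum.

**Doubling measures.** Estimating Gaussian averages of a doubling measure over dyadic annuli is classical; see Fefferman, Kenig and Pipher [5] for heat extensions of doubling weights. Kovalev, Maldonado and Wu [11] build monotone quasiconformal maps from doubling measures, a Euclidean relative of our two-sided bound. The forward direction of Theorem 4.2 adapts such estimates. We know of no earlier form of the converse. Its proof combines a degree argument with the Gaussian reweighting of posteriors that underlies stochastic localization [3].

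**Polynomial tilts.** Gauss quadrature is a classical tool for extremal problems over nonnegative polynomials [14]. In one dimension, the variance of a polynomially tilted Gaussian is also the quadrature variance of an optical state with bounded photon number. Such truncated problems, and their connection with Hermite polynomials, have been studied in quantum optics [6, 13]. We claim no priority for the one-dimensional Lemma D.1, and we prove it in full. Our contribution there is that its constants give the exact uniform window for denoisers on manifolds.

## 3 Setup and exact score identities

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact connected embedded $C^2$ manifold without boundary, of dimension $1\le k<d$. The law $\mu$ is a Borel probability measure with $\operatorname{supp}\mu=\mathcal M$. Balls $B(x,s)$ are closed and Euclidean, matrix norms are operator norms, and eigenvalues are listed in decreasing order. We write $P_x$ for the tangent projector at $x$, $P_x^\perp=I-P_x$, and $\mathcal P_k(A)$ for the projector onto the top $k$ eigenvectors of a symmetric matrix $A$.

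Let

$$Z_\sigma(y)=\int e^{-\|x-y\|^2/2\sigma^2}\mu(dx),$$

and let $\mathbb E_{y,\sigma}$ denote expectation when $X$ has the posterior law $Z_\sigma(y)^{-1}e^{-\|x-y\|^2/2\sigma^2}\mu(dx)$. Differentiation under the integral gives the Tweedie identities and a scale identity:

$$
D_\sigma(y):=\mathbb E_{y,\sigma}X=y+\sigma^2\nabla\log Z_\sigma(y),\qquad H_\sigma(y):=\nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}_{y,\sigma}(X), \tag{2}
$$

$$
\sigma\,\partial_\sigma\log Z_\sigma(y)=\sigma^{-2}\,\mathbb E_{y,\sigma}\|X-y\|^2=\operatorname{tr}H_\sigma(y)+\sigma^{-2}\|D_\sigma(y)-y\|^2. \tag{3}
$$

Let $\tau>0$ be the reach of $\mathcal M$. For $r<\tau$, let $\mathcal T_r=\{y:\operatorname{dist}(y,\mathcal M)\le r\}$ and let $\pi$ be the nearest-point projection on it. We use three standard facts. The first two are from [4, Theorems 4.18 and 4.8], and the third follows from the implicit function theorem and compactness.

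- **(G1)** For $x,x'\in\mathcal M$, $\|P_x^\perp(x'-x)\|\le\|x'-x\|^2/(2\tau)$.
- **(G2)** The map $\pi$ is $\tau/(\tau-r)$-Lipschitz on $\mathcal T_r$. If $v$ is normal at $x$ and $\|v\|<\tau$, then $\pi(x+v)=x$.
- **(G3)** For every sufficiently small $r_0>0$, each $x\in\mathcal M$ has a chart $F_x(z)=x+U_xz+g_x(z)$, $\|z\|\le r_0$, covering $\mathcal M\cap B(x,r_0)$. Here $U_x$ is an orthonormal tangent frame and $g_x$ takes values in the normal space at $x$. Uniformly in $x$, $\|g_x(z)\|\le C\|z\|^2$ and $\|Dg_x(z)\|\le C\|z\|\le1$.

Write a query $y\in\mathcal T_r$ as $y=x+v$ with $x=\pi(y)$, and set $\theta=r/\tau<1$. The posterior at $y$ is proportional to $e^{-\Phi_y/2\sigma^2}\mu$, where $\Phi_y(x')=\|x'-x\|^2-2\langle v,x'-x\rangle$. By (G1),

$$
(1-\theta)\|x'-x\|^2\le\Phi_y(x')\le2\|x'-x\|^2\qquad(x'\in\mathcal M). \tag{4}
$$

## 4 Doubling laws

**Definition 4.1 (Doubling law).** The law $\mu$ is *doubling with constant $K$* if $\mu(B(x,2s))\le K\mu(B(x,s))$ for all $x\in\mathcal M$ and $s>0$.

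Examples include every measurable density comparable to $\|x-p\|^\beta$, for any real $\beta>-k$. There are also doubling laws that are singular with respect to volume [9].

**Theorem 4.2 (Uniform score geometry is equivalent to doubling).** *The following are equivalent.*

*(i) The law $\mu$ is doubling.*

*(ii) $\limsup_{\sigma\downarrow0}\ \sup_{y\in\mathcal M}\|H_\sigma(y)\|<\infty$.*

*(iii) $\limsup_{\sigma\downarrow0}\ \sup_{y\in\mathcal M}\|D_\sigma(y)-y\|/\sigma<\infty$.*

*(iv) For every $r<\tau$ there are $c,C,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and $y\in\mathcal T_r$, with $x=\pi(y)$,*

$$
\|D_\sigma(y)-x\|\le C\sigma,\qquad \|P_x^\perp(D_\sigma(y)-x)\|\le C\sigma^2, \tag{5}
$$

$$
c\le\lambda_k(H_\sigma(y))\le\lambda_1(H_\sigma(y))\le C,\qquad\lambda_{k+1}(H_\sigma(y))\le C\sigma^2, \tag{6}
$$

$$
\|P_x^\perp H_\sigma(y)\|\le C\sigma,\qquad\|\mathcal P_k(H_\sigma(y))-P_x\|\le C\sigma. \tag{7}
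$$

*The constants in (iv) depend only on $\mathcal M$, $r$ and the doubling constant.*

The main step is from (ii) to (iii). A covariance bound says that each posterior is narrow, but does not say where it is located. The next proposition shows that the location is controlled once the bound holds at all queries and all small scales.

**Proposition 4.3 (Variance controls bias).** *For every full-support law on $\mathcal M$,*

$$
\limsup_{\sigma\downarrow0}\ \sup_{y\in\mathcal M}\ \sigma^{-2}\,\mathbb E_{y,\sigma}\|X-y\|^2\ \le\ 16\,\limsup_{\sigma\downarrow0}\ \sup_{y\in\mathcal M}\ \operatorname{tr}H_\sigma(y).
$$

Appendix A proves both statements. The idea is to express each posterior at noise $\sigma$ as a posterior at noise $2\sigma$ multiplied by a Gaussian centered almost at that posterior's own mean. A degree argument shows that a suitable query at noise $2\sigma$ exists.

Theorem 4.2 also addresses the question in [8, Section 8] about eigengaps beyond polynomial jets. For $k\ge2$, no bound in terms of $k$ and $m$ alone is possible. Indeed, take $q(z)=\|z\|^m\varphi(z/\|z\|)$ with $\varphi$ positive, even and concentrating at $\pm e_1$. Then $C_q\to(k+m)e_1e_1^\top$. Equation (6) gives a bound in terms of the doubling constant, without requiring any jet.

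### 4.1 A smooth density whose leading eigenspace is wrong

Herter showed that an infinitely flat zero can make the tangent eigenvalue diverge [8, Appendix I]. On a surface, such a zero can also destroy the tangent range.

**Proposition 4.4 (Loss of the tangent range).** *On $S^2\subset\mathbb R^3$, let $p=e_3$ and $h=1-x_3$, and let $\mu$ have density proportional to $\exp(-1/h-x_2^2/h^4)$. This density is $C^\infty$ and vanishes only at $p$. For all small $\sigma$, the top two eigenvectors of $H_\sigma(p)$ span $\operatorname{span}(e_1,e_3)$. In particular, $\|\mathcal P_2(H_\sigma(p))-P_p\|=1$.*

The proof is in Appendix B.

## 5 Finite-type densities on the whole tube

In this section $\mathcal M$ is $C^3$ and $\mu$ has a density $\rho$ with respect to volume. Then, uniformly in $x$,

$$g_x(z)=\mathcal B_x(z)+O(\|z\|^3),$$

where $\mathcal B_x(z)=\frac12\mathrm{II}_x[z,z]$ is half the second fundamental form. Let $a_x=(\rho\circ F_x)\sqrt{\det(DF_x^\top DF_x)}$ be the density of $\mu$ in the chart.

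**Definition 5.1 (Uniform finite type).** Let $m\ge0$ be even. The density has *type at most $m$ on $E\subset\mathcal M$* if there are $L,\kappa>0$ with the following property. For each $x\in E$ there is a polynomial $\bar a_x$ of degree at most $m+1$ such that

$$|a_x(z)-\bar a_x(z)|\le L\|z\|^{m+2}\qquad(\|z\|\le r_0),$$

and some coefficient of $\bar a_x$ of degree at most $m$ has modulus at least $\kappa$.

The hypothesis of (1) gives this property for $E=\{p\}$, after shrinking $r_0$. If $\mathcal M$ and $\rho$ are smooth and all zeros have order at most $m$, it holds for $E=\mathcal M$ (Appendix C.2). The zeros need not be isolated or of equal order.

For $y=x+v\in\mathcal T_r$, define the symmetric matrix $A_y$ by

$$z^\top A_yz=\|z\|^2-2\langle v,\mathcal B_x(z)\rangle.$$

Letting $x'\to x$ in (4) gives $(1-\theta)I\preceq A_y\preceq2I$. On the manifold, $A_y=I$. Set

$$
\langle\phi\rangle=\frac{\int_{\mathbb R^k}\phi(u)\,\bar a_x(\sigma u)\,e^{-u^\top A_yu/2}\,du}{\int_{\mathbb R^k}\bar a_x(\sigma u)\,e^{-u^\top A_yu/2}\,du},\qquad W(u)=U_xu+\sigma\mathcal B_x(u). \tag{8}
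$$

The tilt uses the whole polynomial $\bar a_x$, because the dominant homogeneous part depends on both $x$ and $\sigma$.

**Theorem 5.2 (Uniform tilted-Gaussian law).** *Suppose the density has type at most $m$ on $E$, and let $r<\tau$. For all sufficiently small $\sigma$ and all $y=x+v\in\mathcal T_r$ with $x=\pi(y)\in E$, the denominator in (8) is positive and*

$$
D_\sigma(y)=x+\sigma\langle W\rangle+O(\sigma^3+\sigma^2\|v\|), \tag{9}
$$

$$
H_\sigma(y)=\langle WW^\top\rangle-\langle W\rangle\langle W\rangle^\top+O(\sigma^2+\sigma\|v\|). \tag{10}
$$

*The displayed moments are uniformly bounded. All constants, and the threshold for $\sigma$, depend only on $\mathcal M,r,r_0,m,L,\kappa$.*

Appendix C gives the proof. To recover (1), take $y=p$ and $\bar a_p=q_m+q_{m+1}$, so that the tilt is proportional to $q_m+\sigma q_{m+1}$. By parity, $\langle uu^\top\rangle=C_{q_m}$, odd moments are $O(\sigma)$, and $\langle W\rangle$ is $\sigma$ times a fixed vector. Equations (9) and (10) become the two expansions of [8, Theorem 4.2], with the same remainders. At this one query the proof uses neither compactness nor full support.

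**Optimality of the uniform rates.** Take the circle density proportional to $1-\cos\vartheta$ from [8], and query at angle $\vartheta=\sigma$. The normalized tilt tends to $(1+u)^2/2$, under which the first three moments of $u$ are $1,2,3$. By (9), $D_\sigma(y)-y$ has tangent part asymptotic to $\sigma$ and normal part asymptotic to $\sigma^2$. By (10), the tangent entry of $H_\sigma(y)$ tends to $1$ and the off-diagonal entry is asymptotic to $\sigma/2$ in modulus. The projector error is therefore asymptotic to $\sigma/2$. None of the powers of $\sigma$ in (5) and (7) can be improved.

### 5.1 The sharp spectral window

Let $n=m/2+2$. Let $\xi_1<\dots<\xi_n$ be the zeros of $\mathrm{He}_n$, the monic orthogonal polynomial of degree $n$ for $\mathcal N(0,1)$. Define

$$
\lambda_-(m)=\tfrac14\min_{i\ne j}(\xi_i-\xi_j)^2,\qquad\lambda_+(m)=\tfrac14\max_{i\ne j}(\xi_i-\xi_j)^2=\xi_n^2.
$$

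**Theorem 5.3 (Hermite window).** *Under the hypotheses of Theorem 5.2, as $\sigma\downarrow0$,*

$$
(\lambda_-(m)-o(1))\,A_y^{-1}\ \preceq\ U_x^\top H_\sigma(y)U_x\ \preceq\ (\lambda_+(m)+o(1))\,A_y^{-1}, \tag{11}
$$

*uniformly over $y\in\mathcal T_r$ with $x=\pi(y)\in E$. For $y\in E$, the top $k$ eigenvalues of $H_\sigma(y)$ lie in $[\lambda_-(m)-o(1),\lambda_+(m)+o(1)]$.*

*Both constants are optimal. If $\mathcal M$ is $C^\infty$ and $k\ge2$, there is a single $C^\infty$ density on $\mathcal M$, with all zeros of order at most $m$, for which*

$$
\inf_{y\in\mathcal M}\lambda_k(H_\sigma(y))\to\lambda_-(m),\qquad\sup_{y\in\mathcal M}\lambda_1(H_\sigma(y))\to\lambda_+(m). \tag{12}
$$

Appendix D gives the proof.

**Closed forms.** The first values are as follows.

| $m$ | $\lambda_-(m)$ | $\lambda_+(m)$ |
|---|---|---|
| 0 | $1$ | $1$ |
| 2 | $3/4$ | $3$ |
| 4 | $3-\sqrt6\approx0.551$ | $3+\sqrt6\approx5.449$ |
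| 6 | $(5-\sqrt{10})/4\approx0.459$ | $5+\sqrt{10}\approx8.162$ |

Classical Sturm comparison bounds [14, Chapter 6] state that $\xi_{j+1}-\xi_j\ge\pi/\sqrt{n+1/2}$ and $\xi_n^2\le4n+2$, and both are asymptotically sharp. Hence

$$
\lambda_-(m)\ge\frac{\pi^2}{2m+10},\qquad\lambda_+(m)\le2m+10,
$$

with ratios tending to one as $m\to\infty$. In particular, the unspecified constant $c_{k,m}$ of [8, Lemma D.1] can be taken to be $\lambda_-(m)$ in every dimension.

The table has two further consequences. For $k=2$ and $m=6$, one eigenvalue can exceed $k+m=8$, so the trace law does not bound the nearby spectrum. Also, counting eigenvalues above $1/2$, the rank diagnostic of [8], is correct at small noise uniformly on $\mathcal M$ when $m\le4$, and can fail when $m=6$.

**Corollary 5.4 (Finite type is necessary and sufficient).** *If $\mathcal M$ and $\rho$ are $C^\infty$, the conditions of Theorem 4.2 hold if and only if every zero of $\rho$ has finite order.*

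> **Smooth densities.** Either some zero is infinitely flat and the Jacobian is unbounded as the noise vanishes, or the tangent spectrum on $\mathcal M$ is asymptotically confined to the Hermite window of the largest vanishing order.

## 6 Calibrated optimization from any starting point

Let $f:\mathbb R^d\to\mathbb R$ have a locally Lipschitz gradient. Suppose that estimates $\hat D$ and $\hat H=\hat H^\top$ satisfy

$$
\|\hat D-D_\sigma\|\le M\sigma^2,\qquad\|\hat H-H_\sigma\|\le M\sigma\qquad\text{on }\mathcal T_{\tau/2}. \tag{13}
$$

This covers the population denoiser, and any learned score whose value and Jacobian errors are bounded on the tube independently of $\sigma$. With $\hat Q=\mathcal P_k(\hat H)$, the spectrally calibrated iteration of [8] is

$$
z_t=x_t-\gamma\hat Q(x_t)\nabla f(x_t),\qquad x_{t+1}=z_t+(I-\hat Q(z_t))(\hat D(z_t)-z_t).
$$

**Corollary 6.1 (Global stationarity bound).** *Let $\mu$ be doubling with constant $K$. There are $\gamma_0,\sigma_0,C>0$, depending only on $\mathcal M,K,M,f$, with the following property. If $0<\gamma\le\gamma_0$, $\sigma\le\sigma_0$ and $\operatorname{dist}(x_0,\mathcal M)\le\sigma$, then $\operatorname{dist}(x_t,\mathcal M)\le\sigma$ for all $t$, and the points $p_t=\pi(x_t)$ satisfy*

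$$
\frac1N\sum_{t=0}^{N-1}\|\operatorname{grad}_{\mathcal M}f(p_t)\|^2\le\frac{2(f(p_0)-\min_{\mathcal M}f)}{\gamma N}+\frac{C\sigma^2}{\gamma}.
$$

Appendix E gives the proof. In [8], an $O(\sigma^2)$ residual requires the run to remain in an $O(\sigma)$ layer around a finite-type point. For positive densities, the corresponding residual for the uncalibrated method of [10] is $O(\sigma|\log\sigma|^3)$.

## 7 Limitations and scope

**Limits of the assumptions.** The converse in Theorem 4.2 needs full support, since a point mass has $H_\sigma=0$. Its proof also uses the absence of a boundary. We show that doubling is necessary for the upper spectral bound, and we do not characterize the laws for which only tangent recovery holds. The $o(1)$ in Theorem 5.3 comes from compactness and carries no rate. Attainment of both endpoints by one density is proved for $k\ge2$.

**Practical scope.** The results are theoretical, and we report no experiments. Condition (13) is a hypothesis on the learned model, and we do not derive it from a training loss.

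## 8 Conclusion

On a closed manifold, the full-support laws with uniformly bounded denoiser Jacobians are exactly the doubling laws. All of them have a uniform eigengap and admit tangent recovery on a tube of fixed width. Among smooth densities, they are the densities of finite type. For these, one tilted-Gaussian formula describes every query, and Hermite zeros give the exact limits on the distortion of the tangent spectrum.

## A Proof of the doubling criterion

The implication (iv)⇒(ii) is immediate, and (ii)⇒(iii) follows from Proposition 4.3 and (3). It remains to prove (i)⇒(iv), the proposition, and (iii)⇒(i). Constants $c,C$ may change from line to line.

### A.1 Doubling gives the uniform geometry

Fix $y\in\mathcal T_r$ and $\sigma\le r_0/2$. Put $x=\pi(y)$, $P=P_x$, $H=H_\sigma(y)$ and $\mu_0=\mu(B(x,\sigma))$.

**Upper bounds.** By (4), $\int e^{-\Phi_y/2\sigma^2}d\mu\ge e^{-1}\mu_0$. Decompose $\mathcal M$ into $B(x,\sigma)$ and the annuli $2^{i-1}\sigma<\|x'-x\|\le2^i\sigma$. For $0\le j\le4$,

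$$
\int\frac{\|x'-x\|^j}{\sigma^j}e^{-\Phi_y(x')/2\sigma^2}\mu(dx')\le\mu_0\Big(1+\sum_{i\ge1}2^{ij}K^ie^{-(1-\theta)4^{i-1}/2}\Big)\le C\mu_0. \tag{14}
$$

Thus $\mathbb E_{y,\sigma}\|X-x\|^j\le C\sigma^j$. By (G1), also $\mathbb E_{y,\sigma}\|P^\perp(X-x)\|^2\le C\sigma^4$. These estimates give (5), $\|H\|\le C$, and $\|P^\perp HP^\perp\|\le C\sigma^2$. Since $H\succeq0$,

$$\|P^\perp H\|\le\|P^\perp HP^\perp\|^{1/2}\|H\|^{1/2}\le C\sigma.$$

**Lower bound.** For a unit vector $\omega\in\mathbb R^k$, let $x_\pm=F_x(\pm2\sigma\omega)$. Then $\|x_\pm-x\|\le4\sigma$, so $B(x,\sigma)\subset B(x_\pm,8\sigma)$ and $\mu(B(x_\pm,\sigma))\ge K^{-3}\mu_0$. On these two balls, (4) gives $e^{-\Phi_y/2\sigma^2}\ge e^{-25}$. By (14) with $j=0$, each ball has posterior probability at least $c$.

The function $\langle U_x\omega,X-x\rangle$ is at least $\sigma$ on one ball and at most $-\sigma$ on the other. It therefore differs from its mean by at least $\sigma$ throughout one of them, and its variance is at least $c\sigma^2$. Hence $U_x^\top HU_x\succeq cI$. The min-max principle, applied to the tangent and normal spaces, gives (6).

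**The projector.** For small $\sigma$ we have $\lambda_k>\lambda_{k+1}$. Write $HV=V\Lambda$, where the columns of $V$ are the top $k$ orthonormal eigenvectors. Since the two projectors have equal rank,

$$
\|\mathcal P_k(H)-P\|=\|P^\perp V\|=\|P^\perp HV\Lambda^{-1}\|\le\|P^\perp H\|/\lambda_k(H). \tag{15}
$$

This proves (7). ∎

### A.2 Proof of Proposition 4.3

Define

$$
R(\sigma)=\sup_{y\in\mathcal M}\big(\mathbb E_{y,\sigma}\|X-y\|^2\big)^{1/2},\qquad V(\sigma)=\sup_{y\in\mathcal M}\operatorname{tr}H_\sigma(y).
$$

We may assume that $V_*=\limsup_{\sigma\downarrow0}V(\sigma)$ is finite.

**Step 1: $R(\sigma)\to0$.** For $\delta>0$, compactness and full support give $b_\delta=\inf_{y\in\mathcal M}\mu(B(y,\delta/2))>0$. The posterior probability of $\|X-y\|>\delta$ is at most $b_\delta^{-1}e^{-3\delta^2/8\sigma^2}$. Since $\mathcal M$ is bounded, the claim follows.

**Step 2: a surjective map.** Let $\sigma$ be small, so that $\epsilon=R(2\sigma)$ is small. For $y'\in\mathcal M$, put $h(y')=D_{2\sigma}(y')-y'$. By Jensen's inequality and (G1),

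$$\|h(y')\|\le\epsilon,\qquad\|P_{y'}^\perp h(y')\|\le\epsilon^2/(2\tau).$$

For $s\in[0,1]$, comparison with the point $F_{y'}(sU_{y'}^\top h(y'))$ gives

$$
\operatorname{dist}(y'+sh(y'),\mathcal M)\le C\epsilon^2, \tag{16}
$$

where $C$ depends only on $\mathcal M$. Thus $\Psi_s(y')=\pi(y'+sh(y'))$ is a continuous homotopy of self-maps of $\mathcal M$, starting at the identity.

A self-map of a closed manifold that is homotopic to the identity is onto. Indeed, it acts as the identity on $H_k(\mathcal M;\mathbb Z/2)=\mathbb Z/2$, whereas this homology group vanishes once a point is removed [7, Theorem 3.26 and Proposition 3.29]. In particular, $\Psi_{3/4}$ is onto.

**Step 3: comparison of two scales.** Given $y\in\mathcal M$, choose $y'$ with $\Psi_{3/4}(y')=y$, and set $w=(4y-y')/3$. By (16), $y=y'+\frac34h(y')+O(\epsilon^2)$. Therefore

$$
\|w-D_{2\sigma}(y')\|\le C\epsilon^2,\qquad\|w-y\|=\tfrac13\|y-y'\|\le\tfrac14\epsilon+C\epsilon^2. \tag{17}
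$$

Since $y=\frac14y'+\frac34w$, for every $x\in\mathbb R^d$ we have

$$
\|x-y\|^2=\tfrac14\|x-y'\|^2+\tfrac34\|x-w\|^2-\tfrac3{16}\|y'-w\|^2 .
$$

The posterior at $(y,\sigma)$ is thus the posterior at $(y',2\sigma)$, reweighted by $\exp(-3\|x-w\|^2/8\sigma^2)$. This weight is a decreasing function of $\|x-w\|^2$. A random variable has nonpositive covariance with a decreasing function of itself, so

$$
\mathbb E_{y,\sigma}\|X-w\|^2\le\mathbb E_{y',2\sigma}\|X-w\|^2=4\sigma^2\operatorname{tr}H_{2\sigma}(y')+\|D_{2\sigma}(y')-w\|^2 .
$$

Combine this with (17) and the triangle inequality in $L^2$, and take the supremum over $y$:

$$
R(\sigma)\le\big(\tfrac14+CR(2\sigma)\big)R(2\sigma)+2\sigma\sqrt{V(2\sigma)}. \tag{18}
$$

**Step 4: iteration.** Let $b(\sigma)=R(\sigma)/\sigma$ and fix $0<\eta<1/2$. By Step 1 and (18), there is $\sigma_\eta>0$ such that

$$
b(\sigma)\le(\tfrac12+\eta)\,b(2\sigma)+2\sqrt{V_*+\eta}\qquad(\sigma\le\sigma_\eta).
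$$

On $(\sigma_\eta,2\sigma_\eta]$ we have $b\le\operatorname{diam}(\mathcal M)/\sigma_\eta$. Iterating up to this interval gives

$$\limsup_{\sigma\downarrow0}b(\sigma)\le\frac{2\sqrt{V_*+\eta}}{1/2-\eta}.$$

Letting $\eta\downarrow0$ yields $\limsup b\le4\sqrt{V_*}$. ∎

### A.3 Small displacement gives doubling

Assume (iii). By (2), $\|\nabla\log Z_\sigma\|\le C/\sigma$ on $\mathcal M$ for small $\sigma$. Since $\mathcal M$ is compact and connected, any $x,y\in\mathcal M$ are joined by a path in $\mathcal M$ of length at most $C\|x-y\|$. Hence

$$
\mu(B(x,\sigma))\le e^{1/2}Z_\sigma(x)\le e^{1/2+C\|x-y\|/\sigma}Z_\sigma(y).
$$

Let $\{x_i\}$ be a maximal $\sigma$-separated subset of $\mathcal M$, and put $s_i=\|x_i-y\|/\sigma$. The balls $B(x_i,\sigma)$ cover $\mathcal M$. By volume comparison, at most $(2j+1)^d$ indices have $s_i\le j$. Therefore

$$
\sigma^{-2}\,\mathbb E_{y,\sigma}\|X-y\|^2\le\sum_i(s_i+1)^2e^{-(s_i-1)_+^2/2}\,e^{1/2+Cs_i}\le\Gamma,
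$$

with $\Gamma\ge1$ independent of $y$ and of small $\sigma$. Because $\mathcal M$ is bounded, we can enlarge $\Gamma$ so that $\mathbb E_{y,\sigma}\|X-y\|^2\le\Gamma\sigma^2$ for all $\sigma>0$.

By (3), $Z_{t\sigma}(y)\le t^\Gamma Z_\sigma(y)$ for $t\ge1$. Let $\ell=\sqrt{2\Gamma}$. Markov's inequality gives $B(y,\ell\sigma)$ posterior probability at least $1/2$, so $Z_\sigma(y)\le2\mu(B(y,\ell\sigma))$. Consequently, for all $s>0$,

$$
\mu(B(y,2s))\le e^{1/2}Z_{2s}(y)\le e^{1/2}(2\ell)^\Gamma Z_{s/\ell}(y)\le2e^{1/2}(2\ell)^\Gamma\mu(B(y,s)).
$$

This is (i), and Theorem 4.2 is proved. ∎

## B A flat zero on the sphere

We prove Proposition 4.4. Each derivative of the density is bounded by $Ch^{-j}e^{-1/h}$ for some $j$, so the density extends smoothly by zero at $p$. The posterior at $p$ is invariant under $x_1\mapsto-x_1$ and under $x_2\mapsto-x_2$. Its covariance is therefore diagonal, and $X_1,X_2$ have mean zero.

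Write $(x_1,x_2)=\sqrt{h(2-h)}\,(\cos\phi,\sin\phi)$. The area element is $dh\,d\phi$, and $\|x-p\|^2=2h$. The posterior density in $(h,\phi)$ is proportional to

$$
\exp\big(-h/\sigma^2-1/h-\beta(h)\sin^2\phi\big),\qquad\beta(h)=(2-h)/h^3 .
$$

For $\beta>0$,

$$
\int_0^{2\pi}e^{-\beta\sin^2\phi}d\phi\asymp(1+\beta)^{-1/2},\qquad\int_0^{2\pi}\sin^2\phi\;e^{-\beta\sin^2\phi}d\phi\asymp(1+\beta)^{-3/2}.
$$

Also $1+\beta(h)\asymp h^{-3}$ on $(0,2)$. It follows that $\mathbb E[X_2^2\mid h]\le Ch^4$. It also follows that $s=h/\sigma$ has an unnormalized density comparable, uniformly in $\sigma$, to

$$
s^{3/2}\exp\Big(-\frac{(s-1)^2}{\sigma s}\Big),\qquad0<s<2/\sigma .
$$

This function is uniformly bounded for $\sigma\le1$. By Laplace's method at $s=1$, its integral against $s^j$ is of order $\sqrt\sigma$ for each fixed $j\ge0$. Thus $\mathbb Eh^j\asymp\sigma^j$, and the probability density of $s$ is at most $C/\sqrt\sigma$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $\operatorname{Var}s\ge c\sigma$. We conclude that

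$$
\operatorname{Var}X_2\le C\sigma^4,\qquad\operatorname{Var}X_3\ge c\sigma^3,\qquad\operatorname{Var}X_1=\mathbb E[h(2-h)]-\mathbb EX_2^2\ge c\sigma .
$$

For small $\sigma$, the smallest eigenvalue is simple and has eigenvector $e_2$. ∎

## C Proof of the uniform tilted-Gaussian law

### C.1 The expansion

Let $\sigma\le1$ and $\varepsilon=\sigma^2+\sigma\|v\|$. Let $S$ be the largest modulus of a coefficient of the polynomial $u\mapsto\bar a_x(\sigma u)$. Definition 5.1 gives $S\ge\kappa\sigma^m$. Set

$$q(u)=\bar a_x(\sigma u)/S,\qquad G(u)=e^{-u^\top A_yu/2}.$$

The polynomial $q$ has degree at most $m+1$ and largest coefficient modulus one. For $\|u\|\le r_0/\sigma$, define

$$
\tilde q(u)=\frac{a_x(\sigma u)}S,\qquad\tilde W(u)=\frac{F_x(\sigma u)-x}\sigma,\qquad\tilde G(u)=e^{-\Phi_y(F_x(\sigma u))/2\sigma^2}.
$$

Outside this ball, set $\tilde q=0$, $\tilde W=W$ and $\tilde G=G$.

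**Pointwise estimates.** Inside the ball, $|\tilde q-q|\le(L/\kappa)\sigma^2\|u\|^{m+2}$. Outside it, $1\le\sigma^2\|u\|^2/r_0^2$ and $|q|\le C(1+\|u\|)^{m+1}$. Hence, on all of $\mathbb R^k$,

$$
\tilde q\ge0,\qquad|\tilde q-q|\le C\sigma^2(1+\|u\|)^{m+3}. \tag{19}
$$

The graph expansion gives $\|\tilde W-W\|\le C\sigma^2\|u\|^3$, and

$$
\Phi_y(F_x(z))=\|z\|^2+\|g_x(z)\|^2-2\langle v,g_x(z)\rangle=z^\top A_yz+O(\|z\|^4+\|v\|\|z\|^3).
$$

Both $\Phi_y(F_x(z))$ and $z^\top A_yz$ are at least $(1-\theta)\|z\|^2$. The inequality $|e^{-a}-e^{-b}|\le|a-b|e^{-\min(a,b)}$ then yields

$$
|\tilde G-G|\le C\varepsilon(1+\|u\|)^4e^{-(1-\theta)\|u\|^2/2}.
$$

**Moments.** For $j=0,1,2$, let

$$
I_j=\frac1{\sigma^kS}\int\Big(\frac{x'-x}\sigma\Big)^{\otimes j}e^{-\Phi_y(x')/2\sigma^2}\mu(dx').
$$

The chart contributes exactly $\int\tilde W^{\otimes j}\tilde q\,\tilde G\,du$. By (4), the rest of $\mathcal M$ contributes at most $C\sigma^{-k-m-2}e^{-(1-\theta)r_0^2/2\sigma^2}=O(\sigma^2)$.

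The functions $q,\tilde q,W,\tilde W$ are bounded by a fixed polynomial in $\|u\|$, and $G,\tilde G\le e^{-(1-\theta)\|u\|^2/2}$. Replacing one factor at a time gives

$$
I_j=\int W^{\otimes j}q\,G\,du+O(\varepsilon), \tag{20}
$$

and the integrals on the right are uniformly bounded.

**The denominator.** By (19), the negative part of $q$ is at most $C\sigma^2(1+\|u\|)^{m+3}$. Since $A_y\preceq2I$,

$$
\int qG\,du\ge\int|q|\,e^{-\|u\|^2}du-C\sigma^2\ge c \tag{21}
$$

for small $\sigma$. The last step is equivalence of norms on the polynomials of degree at most $m+1$.

Thus $I_1/I_0=\langle W\rangle+O(\varepsilon)$ and $I_2/I_0=\langle WW^\top\rangle+O(\varepsilon)$, with bounded main terms. Equations (9) and (10) follow from (2). ∎

### C.2 Smooth densities and Corollary 5.4

Suppose $\mathcal M$ and $\rho$ are smooth and all zeros have finite order. The vanishing order is upper semicontinuous, so by compactness it is bounded by an even integer $m$. Let $\bar a_x$ be the Taylor polynomial of $a_x$ of degree $m+1$.

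The function $a_x(z)$ is smooth jointly in $z$ and in the point $(x,U_x)$ of the compact orthonormal frame bundle. Taylor's theorem therefore gives a uniform $L$. The largest modulus of a coefficient of degree at most $m$ is a positive continuous function on that bundle, which gives $\kappa$. So the density has type at most $m$ on $\mathcal M$, and Theorem 5.2 yields condition (ii) of Theorem 4.2.

Conversely, iterating the doubling inequality up to the diameter gives $\mu(B(x,s))\ge cs^{\log_2K}$ for small $s$. At an infinitely flat zero, $\mu(B(x,s))=O(s^j)$ for every $j$. A doubling law therefore has no such zero. ∎

## D Proof of the Hermite window

### D.1 One dimension

**Lemma D.1.** *Let $q\not\equiv0$ be a nonnegative polynomial on $\mathbb R$ of degree at most $m$. The probability density proportional to $q(u)e^{-u^2/2}$ has variance in $[\lambda_-(m),\lambda_+(m)]$. Each endpoint is attained by a monic nonnegative polynomial of degree $m$.*

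*Proof.* Let $Z\sim\mathcal N(0,1)$. Gauss–Hermite quadrature [14, Sections 3.4 and 15.3] states that

$$
\mathbb E\,\phi(Z)=n!\sum_{j=1}^n\frac{\phi(\xi_j)}{\mathrm{He}_n'(\xi_j)^2}
$$

for every polynomial $\phi$ of degree at most $2n-1=m+3$. The tilted law therefore has the same first two moments as a probability measure on $\{\xi_1,\dots,\xi_n\}$. Since $\xi_1=-\xi_n$, its variance is at most $\xi_n^2$.

For the lower bound, let $\Delta$ be the smallest gap between zeros. It suffices to prove

$$\mathbb E\big[\big((Z-b)^2-\Delta^2/4\big)q(Z)\big]\ge0\qquad\text{for every }b\in\mathbb R.$$

A nonnegative univariate polynomial is a sum of squares, so we may assume that $q=\psi^2$ with $\deg\psi\le n-2$. Put

$$\alpha_j=\psi(\xi_j)/\mathrm{He}_n'(\xi_j),\qquad d_j=(\xi_j-b)^2-\Delta^2/4 .$$

By Lagrange interpolation, $\sum_j\alpha_j$ is the coefficient of $u^{n-1}$ in $\psi$, so it is zero. By quadrature, the desired inequality is $\sum_jd_j\alpha_j^2\ge0$.

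This is clear unless $d_i<0$ for some $i$. In that case $s=(\xi_i-b)/\Delta$ lies in $(-\frac12,\frac12)$. For $l\ne0$ we have $|\xi_{i+l}-b|\ge\Delta|l+s|>\Delta/2$, so every other $d_j$ is positive, and

$$
\sum_{j\ne i}\frac1{d_j}\le\frac1{\Delta^2}\sum_{l\in\mathbb Z\setminus\{0\}}\Big(\frac1{l+s-\frac12}-\frac1{l+s+\frac12}\Big)=\frac1{\Delta^2}\Big(\frac1{\frac12+s}+\frac1{\frac12-s}\Big)=\frac1{|d_i|}.
$$

The Cauchy–Schwarz inequality now gives

$$
\alpha_i^2=\Big(\sum_{j\ne i}\alpha_j\Big)^2\le\frac1{|d_i|}\sum_{j\ne i}d_j\alpha_j^2,
$$

which is the required bound.

Finally, for $i\neq j$ take $\psi(u)=\mathrm{He}_n(u)/((u-\xi_i)(u-\xi_j))$. Then $\alpha_i=-\alpha_j\ne0$ and all other $\alpha_l$ vanish. The discrete measure associated with $q=\psi^2$ is uniform on $\{\xi_i,\xi_j\}$, so the variance is $(\xi_i-\xi_j)^2/4$. A closest pair and the farthest pair give the two endpoints. ∎

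### D.2 The uniform bound

Let $q\not\equiv0$ be a nonnegative polynomial of degree at most $m$ on $\mathbb R^k$. Every one-dimensional marginal of $q(u)e^{-\|u\|^2/2}$ along a unit vector has the form covered by Lemma D.1. Its covariance therefore has spectrum in $[\lambda_-(m),\lambda_+(m)]$. For $A\succ0$, a linear change of variables shows that the covariance $\Sigma$ of the law proportional to $q(u)e^{-u^\top Au/2}$ satisfies

$$
\lambda_-(m)I\preceq A^{1/2}\Sigma A^{1/2}\preceq\lambda_+(m)I. \tag{22}
$$

Suppose (11) fails. Then there are $\sigma_i\to0$ and admissible queries $y_i$, with $x_i=\pi(y_i)$, such that $A_{y_i}^{1/2}U_{x_i}^\top H_{\sigma_i}(y_i)U_{x_i}A_{y_i}^{1/2}$ has an eigenvalue at least a fixed distance outside the window.

Let $q^{(i)}$ be the normalized polynomials of Appendix C.1. Pass to a subsequence along which $A_{y_i}\to A\succ0$ and $q^{(i)}\to q$ coefficientwise. The normalization gives $q\not\equiv0$, and (19) gives $q\ge0$. A nonnegative polynomial has even degree and $m+1$ is odd, so $\deg q\le m$.

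Since $U_x^\top W(u)=u$, equations (10) and (21) show that the tangent blocks converge to the covariance of the law proportional to $q(u)e^{-u^\top Au/2}$. This contradicts (22) and proves (11).

By (10), the other blocks of $H_\sigma(y)$ are $O(\sigma)$. Weyl's inequality then gives the statement about the top $k$ eigenvalues.

### D.3 One density attains both endpoints

Let $q_\pm(u)=\sum_{j=0}^mc_j^\pm u^j$ be the monic extremizers of Lemma D.1. On $\mathbb R^k$, $k\ge2$, define

$$
S_\pm(z)=\sum_{j=0}^mc_j^\pm z_1^jz_2^{2(m-j)} .
$$

For $z_2\ne0$ this equals $z_2^{2m}q_\pm(z_1/z_2^2)$, so $S_\pm\ge0$ everywhere. Since $\partial_1^mS_\pm=m!$, every zero has order at most $m$.

Choose distinct points $p_\pm\in\mathcal M$. Choose smooth cutoffs $0\le\chi_\pm\le1$, equal to one near $p_\pm$, with disjoint supports inside the corresponding charts. Set

$$
\rho\ \propto\ \chi_-\,S_-\circ F_{p_-}^{-1}+\chi_+\,S_+\circ F_{p_+}^{-1}+1-\chi_--\chi_+ .
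$$

At a zero of $\rho$, one cutoff equals one, and nearby $\rho$ dominates a positive multiple of the corresponding $S_\pm\circ F_{p_\pm}^{-1}$. Hence all zeros have order at most $m$. In particular the support is $\mathcal M$, and Theorem 5.2 applies with $E=\mathcal M$.

Fix a sign and drop it from the notation. Query at $y=F_p(\sqrt\sigma\,e_2)$, with frames chosen so that $U_y\to U_p$. For fixed $u$, the coordinate of $F_y(\sigma u)$ in the chart at $p$ is

$$
z=U_p^\top(F_y(\sigma u)-p)=\sqrt\sigma\,e_2+\sigma u+o(\sigma).
$$

Thus $z_1/\sigma\to u_1$ and $z_2^2/\sigma\to1$. It follows that $\sigma^{-m}a_y(\sigma u)$ converges to a fixed positive multiple of $q(u_1)$. By Definition 5.1, so does $\sigma^{-m}\bar a_y(\sigma u)$. Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients, so (10) gives

$$
H_\sigma(y)\to U_p\operatorname{diag}(\lambda_\pm(m),1,\dots,1)\,U_p^\top .
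$$

Together with the uniform bound of Appendix D.2, this proves (12). ∎

## E Proof of the optimization bound

All constants below are independent of $\gamma\le1$, $\sigma$ and $t$.

**Oracle errors.** Let $y=x+v\in\mathcal T_{\tau/2}$ with $x=\pi(y)$. By (6), (7), (13) and Weyl's inequality, for small $\sigma$ we have $\lambda_k(\hat H)\ge c/2>\lambda_{k+1}(\hat H)$ and $\|P_x^\perp\hat H\|\le C\sigma$. The argument for (15) then gives $\|\hat Q(y)-P_x\|\le C\sigma$.

As in [8, Lemma 6.1], the landing map $\overline D(y)=y+(I-\hat Q(y))(\hat D(y)-y)$ satisfies

$$\overline D(y)-x=\hat Q(y)v+(I-\hat Q(y))(\hat D(y)-x).$$

Using $P_xv=0$, (5) and (13), we obtain

$$
\|\overline D(y)-\pi(y)\|\le C\sigma\big(\sigma+\operatorname{dist}(y,\mathcal M)\big). \tag{23}
$$

**One step.** Assume $\operatorname{dist}(x_t,\mathcal M)\le\sigma$, and put $G_t=P_{p_t}\nabla f(p_t)=\operatorname{grad}_{\mathcal M}f(p_t)$. Then $\hat Q(x_t)\nabla f(x_t)=G_t+O(\sigma)$. Hence $z_t=p_t+\zeta+\nu$, where $\zeta$ is tangent at $p_t$, $\nu$ is normal at $p_t$, and

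$$\zeta=-\gamma G_t+O(\gamma\sigma),\qquad\|\zeta\|\le C\gamma,\qquad\|\nu\|\le C\sigma.$$

Let $p'=F_{p_t}(U_{p_t}^\top\zeta)$ and $\nu'=P_{p'}^\perp\nu$. By (G3), $\|p'-p_t-\zeta\|\le C\|\zeta\|^2$ and $\|\nu'-\nu\|\le C\sigma\|\zeta\|$. So $z_t$ is within $C(\|\zeta\|^2+\sigma^2)$ of $p'+\nu'$. For small $\gamma_0$ and $\sigma_0$, both points lie in $\mathcal T_{\tau/2}$, and (G2) gives

$$
\pi(z_t)=p_t+\zeta+O(\|\zeta\|^2+\sigma^2),\qquad\operatorname{dist}(z_t,\mathcal M)\le C(\sigma+\|\zeta\|^2).
$$

By (23), $\|x_{t+1}-\pi(z_t)\|\le C\sigma(\sigma+\|\zeta\|^2)$. This is at most $\sigma$ when $\gamma_0$ and $\sigma_0$ are small, which closes the induction on the distance to $\mathcal M$. Applying (G2) once more,

$$p_{t+1}=p_t+\zeta+O(\|\zeta\|^2+\sigma^2).$$

**Descent.** The gradient of $f$ is bounded and Lipschitz on the convex hull of $\mathcal M$. Using $\|\zeta\|^2\le2\gamma^2\|G_t\|^2+C\sigma^2$ and $\gamma\sigma\|G_t\|\le\gamma^2\|G_t\|^2+\sigma^2$, we get

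$$
f(p_{t+1})\le f(p_t)+\langle G_t,\zeta\rangle+C(\|\zeta\|^2+\sigma^2)\le f(p_t)-(\gamma-C\gamma^2)\|G_t\|^2+C\sigma^2 .
$$

Choose $\gamma_0\le1/(2C)$, sum over $t<N$, and divide by $\gamma N/2$. This proves Corollary 6.1. ∎
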